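\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{\bf A uniform local limit theorem for the Lego discrepancy
with equal bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $N\geq4$ random points in $M$ equal bins, the Lego discrepancy, which is
Pearson's $\chi^2$-statistic, takes its values on a lattice. We prove that, once
$M$ exceeds an absolute constant, the probabilities of these values are given by
an explicit shifted negative binomial law times a singular series, with a total
error $O(1/N)$ uniformly in $M$. One formula thus covers the Poisson, Gaussian
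and $\chi^2$ phases. The negative binomial law alone is accurate to
$O(1/N+2^{-M/2})$ in total variation. If $M\to\infty$ and $N^2/M\to\infty$, the
total error of the full formula is asymptotic to $1.400\ldots/N$. We also give a
total variation bound for bins that fall into classes of equal size.
\end{abstract}

\section{Introduction}
To judge the discrepancy of a point set, one needs its distribution for random
points. The Lego discrepancy of $N$ points in $M$ bins is the $\chi^2$-statistic
of the bin counts, and the shape of its distribution depends on how $N$ compares
with $M$.

In \cite{HK}, van Hameren and Kleiss used a diagrammatic expansion to map this
dependence in a phase diagram, for $N$ of order $M^\alpha$. For equal bins they
found a Gaussian limit if $\alpha>\frac12$, a Poisson limit if $\alpha=\frac12$,
and no limit of their series if $\alpha<\frac12$. In the statistical literature,
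the Poisson limit goes back to \cite{Steck}, and central limit theorems are
found in \cite{Steck,Holst,Morris}. In \cite{RW}, weak convergence to a
degenerate, Poisson or Gaussian law is proved, according to the limit of
$N^2/M$, under moment conditions on the sizes of the bins.

The known error bounds each belong to a part of the diagram. We quote them for
equal bins. The Poisson approximation has error $O(N/M)$ in total variation
\cite[Theorem 5.G]{BHJ}. This is $O(1/N)$ on the line $\alpha=\frac12$ (see also
\cite{Daly}), but says nothing for $\alpha\geq1$. For the Gaussian approximation
there are the remainder estimates of \cite{QR}, and a bound
$O(\sqrt M/N+1/\sqrt M)$ in Wasserstein distance \cite{Fang}. For fixed $M$, the
$\chi^2$-approximation has error $O(1/N)$ for smooth test functions \cite{GPR}
and, if $M\geq6$, for distribution functions \cite{GU}, with constants that
depend on $M$. Finer approximations in particular ranges come from Edgeworth
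expansions \cite{MJM}, and from three-parameter discrete laws for sums of
locally dependent indicators \cite{SW}.

In this paper we replace the separate limits by one approximation to the
individual probabilities. For equal bins, $N\geq4$ and $M$ above an absolute
constant, the sum of all its errors is at most an absolute constant times $1/N$.
No relation between $N$ and $M$ is assumed. The approximation is the product of
a shifted negative binomial law and an arithmetic factor $1+O(2^{-M/2})$. This
factor can be dropped if $M\geq2\log_2N$, and hence for every $\alpha>0$. For
distribution functions it can always be dropped. By comparison, every continuous
law misses the distribution function by at least a constant times
$\min(1,\sqrt M/N)$. In the Gaussian phase we also compute the leading error,
which shows that the rate $1/N$ is exact there. We know of no earlier bound of
this order that is uniform in $M$. Unequal bins are treated only if they fall
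into classes of equal size. The precise statements are in Section~\ref{sec:res}.

Several ideas are borrowed. Fitting three moments by a shifted discrete law is
done in \cite{PRCS}. The use of conditioned Poisson variables is classical
\cite{Holst,QR}. We move a single point to obtain an exchangeable pair in the
sense of Stein \cite{Stein}, as in \cite{CDM}, and turn the resulting identity
into a differential equation for the characteristic function, following
Tikhomirov \cite{Tikh}. Singular series and Weyl differencing come from the
circle method \cite{Vaughan}. The main new step is that two identities,
involving only three bins, give the differential equation of the negative
binomial law with an error of order $1/N$ for every value of $N/M$.

\section{The $\chi^2$-statistic as a collision count}
Let $N$ independent points fall into $M$ bins with probabilities
$w_1,\dots,w_M$, and let $\cN_n$ be the count in bin $n$. The Lego discrepancy
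is
\begin{equation}\label{eq:D}
 D_N=\sum_{n=1}^M\frac{(\cN_n-Nw_n)^2}{Nw_n}
    =\sum_{n=1}^M\frac{\cN_n^2}{Nw_n}-N .
\end{equation}
Except in Theorem~\ref{th:classes}, we take $w_n=1/M$, $N\geq4$ and $M\geq5$.
Then
\[
 D_N=\frac{2M}{N}\,C+M-N,\qquad C=\sum_{n=1}^M\binom{\cN_n}{2},
\]
so it suffices to study $C$, the number of pairs of points that share a bin.
The indicators of these pairs are pairwise independent, and $C$ has mean and
variance
\[
 \mu=\frac{N(N-1)}{2M},\qquad \sigma^2=\frac{M-1}{M}\,\mu .
\]

\subsection{The negative binomial law}
Put $\theta=(N-3)/M$ and
\[
 r=\frac{\sigma^2}{\theta(1+\theta)}=\frac{N(N-1)(M-1)}{2(N-3)(M+N-3)},\qquad
 s=\mu-r\theta=\frac{N(N-1)(N-2)}{2M(M+N-3)} .
\]
Since $N(N-1)\geq(N+2)(N-3)$, we have $r\geq1$. Let $\nu=\nu_{N,M}$ be the
probability law on the integers $k\geq k_0=\lfloor s\rfloor$ with
\begin{equation}\label{eq:nu}
 \nu(k)\;\propto\;\frac{\Gamma(k-s+r)}{\Gamma(k-s+1)}
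 \Big(\frac{\theta}{1+\theta}\Big)^{k}.
\end{equation}
For integer $s$, this is a negative binomial law shifted by $s$. For other $s$
we keep the name, and do not round the shift. Weights of this form are also
called hyper-negative-binomial \cite{DeS}.

\subsection{The singular series}
For a reduced fraction $j/\ell\in[0,1)$, let
$e(z)=\exp\big(2\pi i\frac j\ell\binom z2\big)$, $z\in\mathbb Z$. Then
$e(z+\ell)=(-1)^{\ell-1}e(z)$, and therefore
\begin{equation}\label{eq:gauss}
 e(z)=\sum_\omega\gamma_\omega e^{i\omega z},\qquad
 \gamma_\omega=\frac1\ell\sum_{z=0}^{\ell-1}e(z)e^{-i\omega z},
\end{equation}
where $\omega$ runs over the $\ell$ solutions modulo $2\pi$ of
$e^{i\ell\omega}=(-1)^{\ell-1}$. From
$e(z+d)\overline{e(z)}=e(d)e^{2\pi ijdz/\ell}$ we get
$|\gamma_\omega|^2=1/\ell$. Define
\[
 g_{j/\ell}=\sum_\omega\gamma_\omega^Me^{i\omega N},\qquad
 \fS(k)=\sum_{j/\ell}g_{j/\ell}\,e^{-2\pi ijk/\ell}.
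\]
As $|g_{j/\ell}|\leq\ell^{1-M/2}$, the series converges absolutely for
$M\geq7$. The term with $\ell=1$ equals $1$. For $\ell=2$ we have
$\omega=\pm\pi/2$ and $\gamma_\omega=(1\mp i)/2$, so that
\begin{equation}\label{eq:S}
 \fS(k)=1+(-1)^k\,2^{1-M/2}\cos\frac{\pi(2N-M)}4+O(3^{-M/2}).
\end{equation}

\section{Constants and notation}
The constants in $O$ and $\lesssim$ are absolute unless a subscript says
otherwise, and $\asymp$ denotes bounds in both directions. The letter $c$ is a
positive absolute constant that may change from line to line. We write
\[
 a=N/M,\qquad \sigma_*=\max(1,\sigma),\qquad u=u(t)=e^{it}-1,\qquad
 \Lambda(t)=M\log(1+a^2t^2).
\]
The definitions give
\begin{equation}\label{eq:sizes}
 \theta\asymp a,\qquad \sigma^2\asymp Ma^2,\qquad \sigma_*\leq N,\qquad
 r\asymp\frac{Ma}{1+a},\qquad s\leq Ma^3\asymp\frac{\sigma^4}N .
\end{equation}

Two large absolute constants are fixed in turn. The first is $a_0\geq2$, from
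Lemma~\ref{lem:one}. The \emph{central arc} is $I=[-t_0,t_0]$, where
\[
 t_0=\pi\quad\text{if }a\leq a_0,\qquad t_0=2\pi a^{-4/5}\quad\text{if }a>a_0 .
\]
For $a>a_0$, the \emph{major arcs} are the sets $2\pi j/\ell+I$ with
$\ell\leq a^{1/5}$. We take $a_0$ so large that, for $a>a_0$, they are disjoint
modulo $2\pi$ and $t_0\leq a^{-1/2}$. In both cases
$|t|\sqrt{1+a}\lesssim1$ on $I$.

The second constant is $M_0\geq12$, and we assume $M\geq M_0$ unless stated
otherwise. The finitely many exponents $c$ that occur do not depend on $M_0$, so
we can arrange $cM_0\geq20$ for each of them. Then
\begin{equation}\label{eq:decay}
 e^{-c\Lambda(t)}\lesssim(1+\sigma_*|t|)^{-10}\quad(|t|\leq\pi),\qquad
 (1+a)^{-cM}\lesssim N^{-20}\quad(a\geq1).
\end{equation}
Indeed, $(1+a^2t^2)^{cM}\geq(1+cMa^2t^2/5)^5$, and
$(1+a)^{cM}\geq a^{20}2^{cM-20}$ for $a\geq1$.

For the first three bins we use the abbreviations
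\begin{gather*}
 S=\cN_1+\cN_2,\qquad T=S+\cN_3,\qquad W=\cN_1-\cN_2,\qquad J=1-W,\\
 Q=\frac12\sum_{n\leq3}(\cN_n-a)^2,\qquad
 \Xi=1+\sum_{n\leq3}\frac{|\cN_n-a|}{\sqrt{1+a}} .
\end{gather*}
Let $\E_0$ be the expectation under which the counts are independent Poisson
variables of mean $a$. We call a function $h$ of the first three counts
\emph{small} if it vanishes for $T\leq2$ and $|h|\lesssim(1+a)^3\Xi^m$ for a
fixed $m$. A small function satisfies
\begin{equation}\label{eq:small}
 \E_0|h\,\Xi^p|\lesssim_p a^3\qquad(p\geq0).
\end{equation}
For $a\geq1$ this holds because $\Xi$ has bounded moments. For $a\leq1$ it holds
because $\Xi\lesssim1+T$ and $\E_0[(1+T)^p;\,T\geq3]\lesssim_pa^3$.

Finally, for real $t$ and any function $h$ of the counts, we put
\[
 \av h=\E\big[h\,e^{it(C-\mu)}\big],\qquad F(t)=\av1,\qquad
 f(t)=\E e^{itC}=e^{it\mu}F(t).
\]
The bracket does not change if the bins are permuted in $h$.

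\section{Rules for three bins}
\subsection{A bound}
The contribution of a single bin is described by
\[
 \psi(t,y)=\E_0\exp\Big(it\binom{\cN_1}2+iy\cN_1\Big),\qquad
 A(t)=\sup_y|\psi(t,y)| .
\]
The following estimates are proved in Appendix A.

\begin{lemma}\label{lem:one}
If $a_0$ is a sufficiently large absolute constant, then:
\begin{enumerate}
\item[(i)] $A(t)\leq(1+a^2t^2)^{-c}$ for all $a>0$ and $t\in I$;
\item[(ii)] $A(t)\leq a^{-1/20}$ if $a>a_0$ and $t$ lies on no major arc;
\item[(iii)] $|\psi(t,y)|\leq a^{-20}$ if $a>a_0$, $t\in I$, and
$y+t(a-\frac12)$ has distance at least $a^{-1/5}$ from $2\pi\mathbb Z$.
\end{enumerate}
\end{lemma}

The counts are independent Poisson variables conditioned on having sum $N$, an
event of probability $P_N=e^{-N}N^N/N!\asymp N^{-1/2}$. Hence
\begin{equation}\label{eq:pois}
 f(t)=\frac1{2\pi P_N}\int_{-\pi}^{\pi}\psi(t,y)^Me^{-iNy}\,dy .
\end{equation}
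In the same way, a function $h$ of the first three counts satisfies
\[
 |\av h|\lesssim\sqrt N\;\E_0|h|\int_{-\pi}^{\pi}|\psi(t,y)|^{M-3}dy .
\]
Let $m=\lfloor M/4\rfloor$. The Fourier coefficients of $\psi^m$ in $y$ are
bounded by the Poisson probabilities of mean $am$. Parseval's identity therefore
gives $\int|\psi|^{2m}dy\lesssim(am)^{-1/2}\lesssim N^{-1/2}$. Since
$M-3-2m\geq M/4$, we obtain, using Lemma~\ref{lem:one}(i) for the second bound,
\begin{equation}
 |\av h|\lesssim A(t)^{M/4}\,\E_0|h|\quad(t\in\mathbb R),\qquad
 |\av h|\lesssim e^{-c\Lambda(t)}\,\E_0|h|\quad(t\in I).\tag*{rule 1}
\end{equation}

\subsection{Two identities}
On configurations with $\cN_1\geq1$, consider the involution
$(\cN_1,\cN_2)\mapsto(\cN_2+1,\cN_1-1)$. It preserves $S$, $\cN_3$, and the
product of $\cN_1$ with the probability of the configuration. It sends $J$ to
$-J$ and $C$ to $C+J$, so it also preserves $C+J/2$. Consequently
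$\av{\cN_1e^{itJ/2}q(J)B}=0$ for every odd function $q$ and every function $B$
of $(S,\cN_3)$.

The even part in $J$ of $(J\cos\frac t2+iJ^2\sin\frac t2)e^{-itJ/2}$ is $i\rho$,
where
\[
 \rho=J^2\sin\frac t2\cos\frac{tJ}2-J\cos\frac t2\sin\frac{tJ}2
 =-\frac{J(J^2-1)}2\int_0^t\sin\frac{vJ}2\,\sin\frac v2\,dv .
\]
We conclude that
\begin{equation}
 \cos\tfrac t2\,\av{\cN_1JB}+i\sin\tfrac t2\,\av{\cN_1J^2B}=i\,\varepsilon(B),
 \qquad \varepsilon(B)=\av{\cN_1e^{itJ/2}\rho B}.\tag*{rule 2}
\end{equation}
The integral form of $\rho$ shows that
\begin{equation}\label{eq:rho}
 \cN_1e^{itJ/2}\rho=-\frac{t^3}{24}\,h_1\vartheta,\qquad
 h_1=\cN_1J^2(J^2-1),\qquad |\vartheta|\leq1,\quad \vartheta=1+O(|tJ|).
\end{equation}
The function $h_1$ is small, because $\cN_1\geq1$ and $|J|\geq2$ force $S\geq3$.

Next, let $h$ be a function of the first three counts with $\E_0[h\mid T]=0$.
Since
\begin{equation}\label{eq:binom}
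 \binom z2=\frac{(z-a)^2}2+\Big(a-\frac12\Big)z-\frac{a^2}2,
\end{equation}
$C-Q$ is a function of $T,\cN_4,\dots,\cN_M$. Conditioning on these variables
gives $\av{he^{-itQ}}=0$, that is,
\begin{equation}
 \av h=\av{h\,(1-e^{-itQ})}.\tag*{rule 3}
\end{equation}

\section{Analysis of the generating function}
\subsection{The differential equation}
\begin{proposition}\label{pr:ode}
The function $R=-i(1-\theta u)F'-\sigma^2uF$ satisfies
$|R(t)|\lesssim Ma^3|t|^3e^{-c\Lambda(t)}$ on $I$.
\end{proposition}

\begin{proof}
Put $b=S-2-2\cN_3$, $X_2=-\av{\cN_1J}$ and $X_3=-\av{\cN_1Jb}$. We first express
$R$ through $X_3$, and then estimate $X_3$.

Write $[i]=\av{(\cN_1)_i}$ and $[i,j]=\av{(\cN_1)_i(\cN_2)_j}$, where $(z)_i$ is
the falling factorial. By symmetry, $M[2]=2\av C$ and
$M(M-1)[1,1]=\av{2M\mu-2C}$, while $\av C=\mu F-iF'$. Hence
\begin{equation}\label{eq:X2}
 X_2=[2]-[1,1]=\frac{-2iF'}{M-1},\qquad
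 [2]+[1,1]=\frac{4\mu}MF+\Big(1-\frac2M\Big)X_2 .
\end{equation}
With $Y=[3]-[2,1]$, expansion in falling factorials gives
\[
 -\av{\cN_1J(S-2)}=Y,\qquad \av{\cN_1J^2}=Y+[2]+[1,1].
\]
In $\av{\cN_1J\cN_3}$ we may replace $\cN_3$ by $(N-S)/(M-2)$. This gives
$X_3=Y-2\big((N-2)X_2-Y\big)/(M-2)$. Eliminating $Y$, we find
\[
 \av{\cN_1J^2}=(1+2\theta)X_2+\frac{4\mu}MF+\Big(1-\frac2M\Big)X_3 .
\]
Insert this in rule 2 with $B=1$ and multiply by $-\frac12(M-1)e^{it/2}$. Since
$ie^{it/2}\sin\frac t2=u/2$, the result is
\begin{equation}\label{eq:R}
 R=\frac{M-1}2\Big[\Big(1-\frac2M\Big)\frac u2X_3-ie^{it/2}\varepsilon(1)\Big].
\end{equation}

Now let $\lambda=1+2a$, and let $h_2$ be the average of $\cN_1J(J+\lambda)b$
over the permutations of the first three bins. Then
$\av{\cN_1J^2b}=\av{h_2}+\lambda X_3$, and rule 2 with $B=b$ becomes
\begin{equation}\label{eq:X3}
 \big(\cos\tfrac t2-i\lambda\sin\tfrac t2\big)X_3
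 =i\sin\tfrac t2\,\av{h_2}-i\,\varepsilon(b).
\end{equation}
The factor on the left has modulus at least $1$. We need two properties of
$h_2$.

\emph{The function $h_2Q$ is small.} If $\cN_1J\neq0$ and $T\leq2$, then $S=2$
and $\cN_3=0$, so $b=0$. Thus $h_2$ vanishes for $T\leq2$. Averaging over bins 1
and 2 turns $\cN_1J$ into $\frac12(S-W^2)$ and $\cN_1J^2$ into
$\frac12((S-2)W^2+S)$. So $h_2$ is also the average of
\[
 \tfrac12(S-2a-3)W^2b+(1+a)Sb .
\]
The first term is $O((1+a)^2\Xi^4)$. For the second, put $\kappa=S-2\cN_3$, so
that $Sb=(2T+\kappa)(\kappa-2)/3$. The average of $\kappa$ is zero, so $Sb$ has
the same average as $(\kappa^2-4T)/3=O((1+a)\Xi^2)$. Hence
$|h_2|\lesssim(1+a)^2\Xi^4$, and $Q\lesssim(1+a)\Xi^2$ finishes the check.

\emph{We have $\E_0[h_2\mid T]=0$.} Keep $\lambda$ fixed, and let the three
counts be independent Poisson variables with means $a_1,a_2,a_3$. Put
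$d=a_1+a_2-2a_3$. The mean of $(\cN_1)_i(\cN_2)_j\,b$ is
$a_1^ia_2^j(d+i+j-2)$. The mean of $\cN_1J(J+\lambda)b$ is therefore
\begin{equation}\label{eq:poly}
 a_1(a_2-a_1)^2(d+1)+a_1(a_1+a_2)d+\lambda a_1(a_2-a_1)d .
\end{equation}
This vanishes whenever $a_1=a_2=a_3$. Expanding in powers of the common mean
shows that the conditional mean vanishes for each value of $T$.

Rules 3 and 1 now give $|\av{h_2}|\lesssim a^3|t|e^{-c\Lambda}$. By rule 1,
\eqref{eq:small} and \eqref{eq:rho},
\begin{equation}\label{eq:eps}
 |\varepsilon(1)|\lesssim a^3|t|^3e^{-c\Lambda},\qquad
 |\varepsilon(b)|\lesssim a^3|t|^3\sqrt{1+a}\;e^{-c\Lambda}.
\end{equation}
So \eqref{eq:X3} yields $|X_3|\lesssim a^3t^2e^{-c\Lambda}$ on $I$, and
\eqref{eq:R} yields the claim.
\end{proof}

\subsection{Comparison with the negative binomial law}
With $R$ replaced by $0$, the equation is solved by
\[
 G(t)=e^{-ir\theta t}(1-\theta u)^{-r},\qquad
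 |G(t)|=\big(1+4\theta(1+\theta)\sin^2\tfrac t2\big)^{-r/2}.
\]
On $[-\pi,\pi]$, the modulus $|G|$ decreases with $|t|$, and
$-\log|G|\asymp\Lambda$. The latter follows from \eqref{eq:sizes}, separately
for $a\leq1$ and $a\geq1$. Put
\[
 F_\nu(t)=\sum_k\nu(k)e^{it(k-\mu)},\qquad \Delta=F-F_\nu .
\]

\begin{proposition}\label{pr:central}
For $t\in I$,
\begin{equation}\label{eq:Delta}
 |\Delta(t)|+\frac{|\Delta'(t)|}{\sigma_*}\lesssim\frac1{N(1+\sigma_*|t|)^2}.
\end{equation}
If $a>a_0$, then $|\Delta(\pm t_0)|\lesssim N^{-10}$, and
$|F_\nu(t)|\lesssim N^{-10}$ for $t_0\leq|t|\leq\pi$. For all $a$,
$\sum_{k>N^2}\nu(k)\lesssim N^{-2}$.
\end{proposition}

\begin{proof}
Variation of constants gives
\begin{equation}\label{eq:voc}
 (F-G)(t)=i\int_0^t\frac{G(t)}{G(v)}\,\frac{R(v)}{1-\theta u(v)}\,dv,\qquad
 (F-G)'=i\,\frac{\sigma^2u(F-G)+R}{1-\theta u},
\end{equation}
where $|1-\theta u|\geq1$. For some absolute $c'\in(0,1]$ we have
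$e^{-c\Lambda(v)}\leq|G(v)|^{c'}$, and
$|G(t)/G(v)|\,|G(v)|^{c'}\leq|G(t)|^{c'}$ for $|v|\leq|t|$.
Proposition~\ref{pr:ode} and \eqref{eq:sizes} therefore give, on $I$,
\begin{equation}\label{eq:FG}
 |F-G|\lesssim\frac{|\sigma t|^4}N\,e^{-c\Lambda},\qquad
 |(F-G)'|\lesssim\frac{\sigma(|\sigma t|^3+|\sigma t|^5)}N\,e^{-c\Lambda}.
\end{equation}

We turn to $\nu$. By \eqref{eq:nu},
\begin{equation}\label{eq:rec}
 (1+\theta)(k+1-s)\,\nu(k+1)=\theta(k-s+r)\,\nu(k)\qquad(k\geq k_0).
\end{equation}
Multiply by $e^{it(k+1-\mu)}$, sum over $k$, and use $k-s=k-\mu+r\theta$. This
gives
\begin{equation}\label{eq:odenu}
 -i(1-\theta u)F_\nu'-\sigma^2uF_\nu=R_\nu,\qquad
 R_\nu(t)=(1+\theta)(k_0-s)\,\nu(k_0)\,e^{it(k_0-\mu)}.
\end{equation}
The function $(x+r)/(x+1)$ is nonincreasing for $x>-1$. So \eqref{eq:rec}
implies
$\nu(k_0+j)\geq\nu(k_0)\binom{r+j-1}j\big(\frac\theta{1+\theta}\big)^j$, and
summation over $j\geq0$ shows that $\nu(k_0)\leq(1+\theta)^{-r}$. Thus
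\[
 |R_\nu|\leq s(1+\theta)^{1-r}\lesssim\sigma^4N^{-1}(1+\theta)^{1-r}.
\]
The last factor is $O(e^{-c\sigma^2})$ for $a\leq1$. For $a\geq1$ it is
$O(N^{-20})$, by \eqref{eq:decay}. Formula \eqref{eq:voc} also holds for $F_\nu$
and $R_\nu$, so on all of $[-\pi,\pi]$
\begin{equation}\label{eq:nuG}
 |F_\nu-G|+|(F_\nu-G)'|\lesssim N^{-1}\sigma_*^{-10},\qquad
 |F_\nu-G|\lesssim N^{-10}\quad\text{if }a\geq1 .
\end{equation}
Now \eqref{eq:Delta} follows from \eqref{eq:FG}, \eqref{eq:nuG} and
\eqref{eq:decay}.

If $a>a_0$, then $\Lambda(t_0)\gtrsim M\log(1+a)$. By rule 1 and
\eqref{eq:decay}, $F(\pm t_0)$ is $O(N^{-10})$, and so is $G(t)$ for
$t_0\leq|t|\leq\pi$. With \eqref{eq:nuG}, this proves the second assertion.

Finally, \eqref{eq:odenu} and its derivative at $t=0$ give
\[
 \sum_k(k-\mu)^2\nu(k)=\sigma^2+(\theta+k_0-\mu)R_\nu(0)\lesssim N^2,
\]
since $|\theta+k_0-\mu|\lesssim N^2$ and $|R_\nu|\lesssim1$. As $\mu\leq N^2/2$,
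Chebyshev's inequality gives the last assertion.
\end{proof}

\subsection{The other arcs}
For large $a$, the central peak of $f$ is repeated at the rational multiples of
$2\pi$.

\begin{proposition}\label{pr:arcs}
Let $a>a_0$. Off the major arcs, $|f|\lesssim N^{-10}$. For $\ell\leq a^{1/5}$
and $t\in I$,
\[
 f(2\pi j/\ell+t)=g_{j/\ell}\,f(t)+O(N^{-10}).
\]
\end{proposition}

\begin{proof}
The first assertion follows from rule 1, Lemma~\ref{lem:one}(ii) and
\eqref{eq:decay}. The second is trivial for $\ell=1$, so let $\ell\geq2$. By
\eqref{eq:gauss},
\[
 \psi(2\pi j/\ell+t,y)=\sum_\omega d_\omega,\qquad
 d_\omega=\gamma_\omega\,\psi(t,y+\omega).
\]
The frequencies $\omega$ are at least $2\pi a^{-1/5}$ apart. For each $y$,
Lemma~\ref{lem:one}(iii) therefore applies to all terms but at most one. The
moduli of these terms add up to at most $a^{-19}$, and the remaining term has
modulus at most $2^{-1/2}$. Thus $\sum|d_\omega|\leq4/5$, and
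\[
 \Big|\Big(\sum_\omega d_\omega\Big)^M-\sum_\omega d_\omega^M\Big|
 \lesssim M(4/5)^Ma^{-19}\lesssim N^{-19}.
\]
Insert this in \eqref{eq:pois}. After the substitution $y\mapsto y-\omega$, the
term $d_\omega^M$ contributes $\gamma_\omega^Me^{i\omega N}f(t)$.
\end{proof}

\section{The local theorem and its limits}\label{sec:res}
We collect the results here and prove them in Section~\ref{sec:der}. The total
variation distance $\TV$ is half the $\ell^1$-distance between two laws.

\begin{theorem}\label{th:main}
There are absolute constants $K$ and $M_0$ such that, for $N\geq4$ points in
$M\geq M_0$ equal bins,
\[
 \sum_{k\in\mathbb Z}\big|\Pb[C=k]-\fS(k)\nu(k)\big|\leq\frac KN,\qquad
 \sup_{k\in\mathbb Z}\big|\Pb[C=k]-\fS(k)\nu(k)\big|\leq\frac K{N\sigma_*}.
\]
\end{theorem}

\begin{corollary}\label{cor}
For $N\geq4$ points in $M\geq5$ equal bins,
\begin{equation}\label{eq:TV}
 \TV(C,\nu)=2^{-M/2}\Big|\cos\frac{\pi(2N-M)}4\Big|
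 +O\Big(\frac1N+3^{-M/2}\Big).
\end{equation}
If $M\geq M_0$, then also
$\sup_m\big|\Pb[C\leq m]-\sum_{k\leq m}\nu(k)\big|\lesssim1/N$.
\end{corollary}

In particular, $\TV(C,\nu)\lesssim1/N$ for $M\geq2\log_2N$. The cosine has
modulus at least $2^{-1/2}$ unless $2N-M\equiv2\pmod4$, so the term $2^{-M/2}$
cannot be omitted in general. By Chebyshev's inequality, $C$ has an atom of mass
at least $c/\sigma_*$. No continuous distribution function can therefore be
closer to that of $C$ than a constant times
$1/\sigma_*\asymp\min(1,\sqrt M/N)$.

The next theorem identifies the leading error in the Gaussian phase. Let $\phi$
be the standard normal density, $H_4(x)=x^4-6x^2+3$ and $x_k=(k-\mu)/\sigma$.

\begin{theorem}\label{th:sharp}
Let the bins be equal, $M\to\infty$ and $N^2/M\to\infty$. Then, uniformly in
$k$,
\[
 N\sigma\big(\Pb[C=k]-\fS(k)\nu(k)\big)=\tfrac12H_4(x_k)\phi(x_k)+o(1),
\]
and
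\[
 N\sum_k\big|\Pb[C=k]-\fS(k)\nu(k)\big|\;\longrightarrow\;
 \frac12\int|H_4|\,\phi=1.400\ldots
\]
If moreover $N2^{-M/2}\to0$, then $N\,\TV(C,\nu)\to0.700\ldots$
\end{theorem}

The known phases appear, in local form, as limits of Theorem~\ref{th:main}.
Uniformly in $k$, as $N\to\infty$:
\begin{enumerate}
\item[(a)] If $N^2/(2M)\to\zeta\in[0,\infty)$, then $\Pb[C=k]$ tends to the
Poisson probability of mean $\zeta$. For $\zeta>0$ this is the explicit limit of
\cite{HK}.
\item[(b)] If $N^2/M\to\infty$ and $M\to\infty$, however slowly, then
$\sigma\Pb[C=k]=\phi(x_k)+o(1)$.
\item[(c)] If $M\geq M_0$ is fixed, then
$\frac a2\Pb[C=k]=\fS(k)\,p_{M-1}(2k/a+M-N)+o(1)$, where $p_{M-1}$ is the
$\chi^2$-density with $M-1$ degrees of freedom.
\end{enumerate}

Our last result allows bins of several sizes.

\begin{theorem}\label{th:classes}
Suppose that the bins fall into classes, where class $i$ consists of $m_i\geq5$
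bins of probability $v_i>0$ each. Let $(n_i)$ be multinomial with $N$ trials and
probabilities $(m_iv_i)$. Given $(n_i)$, let the $\tilde C_i$ be independent
with laws $\nu_{n_i,m_i}$, where $\tilde C_i=0$ if $n_i\leq3$. Then
\[
 \TV\Big(D_N,\ \sum_i\frac{2\tilde C_i+n_i}{Nv_i}-N\Big)
 \lesssim\sum_i\Big(\frac1{Nm_iv_i}+2^{-m_i/2}\Big).
\]
\end{theorem}

The phase diagram of \cite{HK} has coordinates $\alpha>0$ and
$0\leq\gamma\leq2$, with $N\asymp M^\alpha$ and
$\sum_nw_n^{-1}-M^2\asymp M^\gamma$. Each of its points is realized by two
classes of $M/2$ bins, with probabilities $(1\pm\frac12M^{\gamma/2-1})/M$. For
these bins, the error in Theorem~\ref{th:classes} is $O(1/N)$ on the critical
line and on both sides of it.

\section{Derivation of the results}\label{sec:der}
\subsection{Theorem \ref{th:main}}
Define
\[
 \delta(k)=\frac1{2\pi}\int_I\Delta(t)e^{-it(k-\mu)}dt .
\]
We claim that, uniformly in $k\in\mathbb Z$,
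\begin{equation}\label{eq:factor}
 \Pb[C=k]-\fS(k)\nu(k)=\fS(k)\delta(k)+O(N^{-10}).
\end{equation}
If $a\leq a_0$, then $\delta(k)=\Pb[C=k]-\nu(k)$ and
$\fS-1=O(2^{-M/2})=O(N^{-10})$, which proves the claim. If $a>a_0$, Fourier
inversion and Proposition~\ref{pr:arcs} give
\[
 \Pb[C=k]=\sum_{j/\ell:\ \ell\leq a^{1/5}}g_{j/\ell}\,e^{-2\pi ijk/\ell}\;
 \frac1{2\pi}\int_IF(t)e^{-it(k-\mu)}dt+O(N^{-10}).
\]
The sum differs from $\fS(k)$ by at most
$\sum_{\ell>a^{1/5}}\ell^{2-M/2}\lesssim(1+a)^{-cM}\lesssim N^{-10}$. By
Proposition~\ref{pr:central},
$\nu(k)=\frac1{2\pi}\int_IF_\nu(t)e^{-it(k-\mu)}dt+O(N^{-10})$. Since $\fS$ is
bounded, \eqref{eq:factor} follows.

By \eqref{eq:Delta}, $|\delta(k)|\lesssim1/(N\sigma_*)$. This proves the second
inequality of the theorem.

For the first, we use the usual passage from weighted $\ell^2$ to $\ell^1$
(Carlson's inequality). Integration by parts expresses $i(k-\mu)\delta(k)$ as
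the integral defining $\delta(k)$, with $\Delta'$ in place of $\Delta$, plus
boundary terms. These cancel if $a\leq a_0$, because $e^{it\mu}\Delta(t)$ has
period $2\pi$. Otherwise they are $O(N^{-10})$. Parseval's identity and
\eqref{eq:Delta} thus give
\[
 \sum_{0\leq k\leq N^2}\big(\sigma_*^2+(k-\mu)^2\big)|\delta(k)|^2
 \lesssim\frac{\sigma_*}{N^2}.
\]
By the Cauchy--Schwarz inequality, for every $L\geq0$,
\begin{equation}\label{eq:tail}
 \sum_{0\leq k\leq N^2,\ |k-\mu|\geq L\sigma_*}|\delta(k)|
 \lesssim\frac1{N\sqrt{1+L}} .
\end{equation}
Sum \eqref{eq:factor} over $0\leq k\leq N^2$ and use \eqref{eq:tail} with $L=0$.
Outside this range $C$ has no mass, and $\nu$ has mass $O(N^{-2})$. \qed

\subsection{Corollary \ref{cor} and the limits (a)--(c)}
For $M\geq M_0$, Theorem~\ref{th:main} gives
$\TV(C,\nu)=\frac12\sum_k|\fS(k)-1|\nu(k)+O(1/N)$, and \eqref{eq:S} gives
\eqref{eq:TV}. For $M<M_0$, \eqref{eq:TV} holds after enlarging the constant.

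Let $M\geq M_0$. By \eqref{eq:nuG} and \eqref{eq:decay},
\begin{equation}\label{eq:nuinv}
 \nu(k)=\frac1{2\pi}\int_{-\pi}^{\pi}G(t)e^{-it(k-\mu)}dt
 +O(N^{-1}\sigma_*^{-10}),\qquad |G(t)|\lesssim(1+\sigma_*|t|)^{-10}.
\end{equation}
Hence $\max\nu\lesssim1/\sigma_*$. By \eqref{eq:rec}, $\nu$ is unimodal, so Abel
summation gives $|\sum_{k\leq m}\nu(k)e^{-2\pi ijk/\ell}|\lesssim\ell/\sigma_*$
for $\ell\geq2$. Therefore
\[
 \Big|\sum_{k\leq m}(\fS(k)-1)\nu(k)\Big|
 \lesssim\frac1{\sigma_*}\sum_{\ell\geq2}\ell^{3-M/2}
 \lesssim\frac{2^{-M/2}\sqrt M}N\lesssim\frac1N .
\]
With Theorem~\ref{th:main}, this proves the rest of the corollary.

The limits follow from Theorem~\ref{th:main} and dominated convergence in
\eqref{eq:nuinv}. In case (a), $\theta\to0$, $s\to0$ and $r\theta\to\zeta$, so
$e^{it\mu}G(t)\to e^{\zeta u}$. In case (b), $(1+\theta)/\sigma\to0$, and
$G'/G=i\sigma^2u/(1-\theta u)$ shows that $G(\tau/\sigma)\to e^{-\tau^2/2}$
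locally uniformly. In both cases $\fS\to1$ uniformly. In case (c),
$G(2\xi/a)\to e^{-i(M-1)\xi}(1-2i\xi)^{-(M-1)/2}$. \qed

\subsection{Theorem \ref{th:sharp}}
Fix $\tau\neq0$ and put $t=\tau/\sigma$. Then $|t|(1+a)\to0$, and eventually
$t\in I$. By \eqref{eq:FG} and the previous subsection,
$F(\tau/\sigma)\to e^{-\tau^2/2}$ locally uniformly in $\tau$, along every
sequence that satisfies the hypotheses. We first show that a small function $h$
satisfies
\begin{equation}\label{eq:indep}
 \av h=e^{-\tau^2/2}\,\E_0h+o(a^3).
\end{equation}

By rule 1 and \eqref{eq:small}, the set $\Xi>L$ contributes $O(a^3/L)$ to both
$\av h$ and $\E_0h$. On $\Xi\leq L$ we have $T-3a=O_L(\sqrt{1+a})=o(\sqrt N)$.
The true probability of the first three counts, divided by their Poisson
probability, is $\Pb[\mathrm{Poisson}(N-3a)=N-T]/P_N$. By Stirling's formula,
this tends to $1$ uniformly on $\Xi\leq L$.

Given these three counts, the other bins contribute the collision count of $N-T$
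points in $M-3$ bins. Its variance is $(1+o(1))\sigma^2$. By \eqref{eq:binom},
its mean $\mu'$ satisfies
\[
 \sum_{n\leq3}\binom{\cN_n}2+\mu'-\mu
 =Q-\frac T2+\frac{(T-3a)(T-3a+1)}{2(M-3)}=O_L(1+a).
\]
Apply the convergence of $F$ with the parameters $N-T$ and $M-3$. It shows that
the conditional expectation of $e^{it(C-\mu)}$ tends to $e^{-\tau^2/2}$,
uniformly on $\Xi\leq L$. Letting $L\to\infty$ proves \eqref{eq:indep}.

We need \eqref{eq:indep} for $h_1$ and $h_2Q$. Under $\E_0$, the variable $W$
has second and fourth cumulants $2a$. Shifting $\cN_1$ by one gives
\[
 \E_0h_1=a\,\E_0[W^4-W^2]=12a^3 .
\]
For a Poisson variable $Z$ of mean $a$ and a fixed polynomial $q$, we have
$\E[q(Z)((Z-a)^2-Z)]=a^2\partial_a^2\E q(Z)$. Also $\E_0[h_2T]=0$, and $Q$ is
symmetric. So $\E_0[h_2Q]$ is $a^2/2$ times the Laplacian of \eqref{eq:poly} at
$(a,a,a)$. The three terms of \eqref{eq:poly} contribute $4a$, $8a$ and $0$,
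whence
\[
 \E_0[h_2Q]=6a^3 .
\]

By \eqref{eq:rho}, \eqref{eq:small} and rules 1 and 3,
\[
 \varepsilon(1)=-\frac{t^3}{24}\av{h_1}+O\big(t^4a^3\sqrt{1+a}\big),\qquad
 \av{h_2}=it\av{h_2Q}+O\big(t^2a^3(1+a)\big),
\]
and $\varepsilon(b)=o(t^2a^3)$ by \eqref{eq:eps}. Using \eqref{eq:indep},
\eqref{eq:X3} and \eqref{eq:R} in turn, we get
\[
 \varepsilon(1)\sim-\tfrac12a^3t^3e^{-\tau^2/2},\qquad
 X_3\sim-3a^3t^2e^{-\tau^2/2},\qquad
 R\sim-\tfrac i2Ma^3t^3e^{-\tau^2/2}.
\]
Now $Ma^3\sim4\sigma^4/N$. We insert this in \eqref{eq:voc}, where
Proposition~\ref{pr:ode} allows dominated convergence. With \eqref{eq:nuG}, we
obtain
\[
 N\Delta(\tau/\sigma)\;\longrightarrow\;e^{-\tau^2/2}\int_0^\tau2v^3\,dv
 =\tfrac12\tau^4e^{-\tau^2/2}.
\]
By \eqref{eq:Delta}, the functions $N\Delta(\tau/\sigma)$, cut off outside
$\sigma I$, converge in $L^1(d\tau)$ as well. Hence
$N\sigma\delta(k)=\frac12H_4(x_k)\phi(x_k)+o(1)$ uniformly in $k$.

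Since $\fS\to1$ uniformly, \eqref{eq:factor} gives the first assertion. For the
second, the terms with $|x_k|<L$ form a Riemann sum, and the others are
controlled by \eqref{eq:tail} and the tail bound of
Proposition~\ref{pr:central}. The third follows from \eqref{eq:S}. \qed

\subsection{Theorem \ref{th:classes}}
Let $n_i$ be the number of points in class $i$, and $C_i$ their collision count.
By \eqref{eq:D}, $D_N=\sum_i(2C_i+n_i)/(Nv_i)-N$. Given $(n_i)$, the $C_i$ are
independent collision counts for equal bins. By \eqref{eq:TV}, the conditional
laws of $C_i$ and $\tilde C_i$ have distance $O(1/(n_i+1)+2^{-m_i/2})$, and this
bound is trivial for $n_i\leq3$. The distance between product laws is at most
the sum of the distances between the factors. It remains to average over
$(n_i)$, using $\E[1/(n_i+1)]\leq1/(Nm_iv_i)$. \qed

\section{Conclusions}
For equal bins and $M\geq M_0$, the Poisson, Gaussian and $\chi^2$ limits of the
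Lego discrepancy are limiting cases of the single formula
$\Pb[C=k]\approx\fS(k)\nu(k)$. Its total error is $O(1/N)$, whether the bins are
mostly empty or crowded, and this order is exact in the Gaussian phase. The
factor $\fS$ can exceed that error only if $M$ is below about $2\log_2N$, a
range that power-law scalings do not reach.

We have not computed $K$ or $M_0$, and the proof does not aim at small values.
On the Poisson line the order $1/N$ was known, and we do not claim that $\nu$ is
the best approximation there. Theorem~\ref{th:classes} is useful only if every
class has many bins and expects many points. Bins of arbitrary sizes are not
covered.

\section*{Appendix A}
We prove Lemma~\ref{lem:one}. Write $\cN_1=Z+Z'$, with independent Poisson
variables of mean $a/2$, so that
$\binom{\cN_1}2=\binom Z2+\binom{Z'}2+ZZ'$. Apply the Cauchy--Schwarz inequality
to the expectation over $Z'$, expand the square with an independent copy
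$\tilde Z$ of $Z$, and take the expectation over $Z'$ first. With
$V=Z-\tilde Z$, this gives
\begin{equation}\label{eq:A}
 A(t)^2\leq\E\exp\big(-a\sin^2(tV/2)\big).
\end{equation}

Suppose that $a\geq1$ and $|t/2\pi-j/\ell|\leq\ell^{-2}$, with $j$ and $\ell$
coprime. Cut $\mathbb Z$ into blocks of $\lfloor\ell/2\rfloor+1$ consecutive
integers. Within a block, the points $tv/2\pi$ are at least $1/(2\ell)$ apart
modulo $1$. The sum of $\exp(-a\sin^2(tv/2))$ over a block is therefore
$O(1+\ell/\sqrt a)$. The law of $V$ is log-concave, hence unimodal, and its
maximum is $O(a^{-1/2})$. So its maxima over the blocks add up to
$O(a^{-1/2}+1/\ell)$. Multiplying the two bounds, we get
\begin{equation}\label{eq:weyl}
 A(t)^2\lesssim\frac1\ell+\frac1{\sqrt a}+\frac\ell a .
\end{equation}

\emph{Part (ii).} Dirichlet's theorem gives a reduced fraction with
$\ell\leq a^{4/5}$ and $|t/2\pi-j/\ell|\leq1/(\ell a^{4/5})$. Off the major arcs
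we must have $\ell>a^{1/5}$. Then \eqref{eq:weyl} gives $A(t)\lesssim a^{-1/10}$,
which suffices for large $a$.

\emph{Part (iii).} Let $p(z)$ be the Poisson probabilities of mean $a$, extended
by zero to $z<0$. Put $\eta(z)=e^{it(z-a)^2/2}$ and $y'=y+t(a-\frac12)$, and let
$\nabla$ be the backward difference. By \eqref{eq:binom} and $m$ summations by
parts,
\[
 |\psi(t,y)|\leq|1-e^{iy'}|^{-m}\sum_z|\nabla^m(p\eta)(z)|,\qquad
 \nabla^m(p\eta)(z)=\sum_{n=0}^m\binom mn\nabla^np(z)\,\nabla^{m-n}\eta(z-n).
\]
Here $\nabla^np=(-a)^{-n}c_np$, where $c_n$ is the monic Charlier polynomial,
for which $\sum_zc_n(z)^2p(z)=n!\,a^n$. Bounding differences by derivatives
gives
\[
 |\nabla^{m-n}\eta(z-n)|\lesssim_m\big(|t|(|z-a|+1)+|t|^{1/2}\big)^{m-n}.
\]
Since $|t|\lesssim a^{-4/5}$, the Cauchy--Schwarz inequality yields
$\sum_z|\nabla^m(p\eta)(z)|\lesssim_ma^{-3m/10}$. By assumption
$|1-e^{iy'}|\gtrsim a^{-1/5}$, so $|\psi(t,y)|\lesssim_ma^{-m/10}$. We take
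$m=210$ and $a$ large.

\emph{Part (i).} First let $a$ be large and $0<|t|\leq a^{-1/2}$. With $j=\pm1$
and $\ell=\lfloor2\pi/|t|\rfloor$, \eqref{eq:weyl} gives
$A(t)^2\lesssim1/(a|t|)$. This proves (i) for $a|t|\geq L$, where $L$ is a large
absolute constant. For $a|t|\leq L$, consider the event
$\sqrt a\leq|V|\leq2\sqrt a$. For large $a$, its probability is at least $c$ by
the central limit theorem, and $|tV|\leq\pi$ on it. There
$a\sin^2(tV/2)\geq a^2t^2/\pi^2$, so \eqref{eq:A} gives
$1-A(t)^2\gtrsim a^2t^2$, which implies (i).

Now fix $a_0$ so large that all these arguments apply for $a>a_0$. For
$a\leq a_0$ and $|t|\leq\pi$, we use $\Pb[V=1]\geq\frac a2e^{-a}$ in
\eqref{eq:A} to get
\[
 1-A(t)^2\geq\tfrac a2e^{-a}\big(1-e^{-a\sin^2(t/2)}\big)\gtrsim a^2t^2 .
\]
This proves (i) in the remaining case. \qed

\begin{thebibliography}{99}
\bibitem{HK} A. van Hameren and R. Kleiss, \emph{Scaling limits for the Lego
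discrepancy}, arXiv:hep-ph/9904343.
\bibitem{Steck} G. P. Steck, \emph{Limit theorems for conditional
distributions}, Univ. California Publ. Statist. 2 (1957) 237--284.
\bibitem{Holst} L. Holst, \emph{Asymptotic normality and efficiency for certain
goodness-of-fit tests}, Biometrika 59 (1972) 137--145.
\bibitem{Morris} C. Morris, \emph{Central limit theorems for multinomial sums},
Ann. Statist. 3 (1975) 165--188.
\bibitem{RW} G. A. Rempa{\l}a and J. Weso{\l}owski, \emph{Double asymptotics for
the chi-square statistic}, arXiv:1609.03060.
\bibitem{BHJ} A. D. Barbour, L. Holst and S. Janson, \emph{Poisson
Approximation}, Oxford University Press, 1992.
\bibitem{Daly} F. Daly, \emph{Poisson and Gaussian approximations of the power
divergence family of statistics}, arXiv:2306.17014.
\bibitem{QR} M. P. Quine and J. Robinson, \emph{Normal approximations to sums of
scores based on occupancy numbers}, Ann. Probab. 12 (1984) 794--804.
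\bibitem{Fang} X. Fang, \emph{A universal error bound in the CLT for counting
monochromatic edges in uniformly colored graphs}, arXiv:1408.0509.
\bibitem{GPR} R. E. Gaunt, A. M. Pickett and G. Reinert, \emph{Chi-square
approximation by Stein's method with application to Pearson's statistic},
Ann. Appl. Probab. 27 (2017) 720--756.
\bibitem{GU} F. G\"otze and V. V. Ulyanov, \emph{Asymptotic distribution of
$\chi^2$-type statistics}, preprint, Universit\"at Bielefeld, 2003.
\bibitem{MJM} S. M. Mirakhmedov, S. R. Jammalamadaka and I. B. Mohamed,
\emph{On Edgeworth expansions in generalized urn models}, J. Theoret. Probab. 27
(2014) 725--753.
\bibitem{SW} Z. Su and X. Wang, \emph{Three-parameter approximations of sums of
locally dependent random variables via Stein's method}, arXiv:2308.11168.
\bibitem{PRCS} V. \v{C}ekanavi\v{c}ius, E. A. Pek\"oz, A. R\"ollin and
M. Shwartz, \emph{A three-parameter binomial approximation}, arXiv:0906.2855.
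\bibitem{Stein} C. Stein, \emph{Approximate Computation of Expectations},
Institute of Mathematical Statistics, 1986.
\bibitem{CDM} S. Chatterjee, P. Diaconis and E. Meckes, \emph{Exchangeable pairs
and Poisson approximation}, Probab. Surv. 2 (2005) 64--106.
\bibitem{Tikh} A. N. Tikhomirov, \emph{On the convergence rate in the central
limit theorem for weakly dependent random variables}, Theory Probab. Appl. 25
(1980) 790--809.
\bibitem{Vaughan} R. C. Vaughan, \emph{The Hardy--Littlewood Method}, 2nd ed.,
Cambridge University Press, 1997.
\bibitem{DeS} S. DeSalvo, \emph{Stein's method for negative binomial and
hyper-negative-binomial laws, with applications}, arXiv:2611.00275.
\end{thebibliography}

\end{document}
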